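\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{alemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem*{wcme}{Assumption WCME}
\newtheorem*{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\LL}{\mathcal L}
\newcommand{\PP}{\mathcal P}

\begin{document}

\title{\textsc{Sharp Orders of Nonparametric Identification with Non-Classical Errors-in-Variables}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how accurately a discrete instrument identifies a nonparametric regression whose covariate is observed with a non-classical error of small scale $\tau$. An instrument with $K$ values identifies the regression function up to $O(\tau^{K+1})$ by an explicit formula, with no restriction on the shape of the error distribution. The order is sharp: we construct observationally equivalent models whose regression functions differ by this much. The best orders previously available were $\tau^3$ and, for errors without skewness, $\tau^4$. A binary instrument delivers every order if it is also excluded from higher moments of the outcome, or if the error is conditionally Gaussian. We also obtain rates of convergence for plug-in estimators.
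\end{abstract}

\section{Introduction}

When a covariate is observed with an error of scale $\tau$, nonparametric regression has a bias of order $\tau^2$. Evdokimov and Zeleneev (2024), henceforth EZ, show that two values of an instrument suffice to remove the leading term of this bias, even if the distribution of the error depends on the true covariate in an unknown way. Their main theorem leaves an error of order $\tau^3$, or $\tau^4$ when the conditional third moment of the measurement error is zero.

This paper asks how much of the remaining bias can be removed. The answer is governed by the number $K$ of values of the instrument.

We begin with the Weakly Classical Measurement Error (WCME) model of EZ. Theorem~\ref{thm:main} recovers the regression function, and the conditional moments of the error through order $K$, up to $O(\tau^{K+1})$. If one conditional cumulant of the error vanishes, the remainder is $O(\tau^{K+2})$. The exclusion restrictions are those of EZ, and for $K=2$ so are the smoothness and rank conditions. In particular, a third value of the instrument gives the order $\tau^4$ for skewed errors, and a fourth gives $\tau^5$.

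Theorem~\ref{thm:sharp} shows that these orders cannot be improved. For smooth, nondegenerate models with bounded errors, it finds the exact order of the width of the identified set. Its upper bound also covers points at which the rank condition fails, and it shows that every further vanishing cumulant gains one more order. Corollary~\ref{cor:binary} obtains any prescribed order from a binary instrument by using powers of the outcome. We then carry the higher orders over to the general Non-Classical Measurement Error (NCME) model.

Small measurement error expansions go back at least to Wolter and Fuller (1982), Carroll and Stefanski (1990), and Chesher (1991). Schennach (2020) surveys the wider literature. Apart from EZ, the closest work is Evdokimov and Zeleneev (2026). They correct moment conditions to any order by recursively correcting the correction terms, in models where the parameter of interest and the nuisance parameter are finite dimensional. Here the regression function and each conditional moment of the error are unknown functions, which is why the support of the instrument limits the attainable order.

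Our construction borrows an idea from Hu (2008) and Hu and Schennach (2008): an observable operator is similar to multiplication by the function of interest, so that function can be read off from eigenvalues. The first of these papers treats a discrete covariate. The second imposes injectivity conditions that a finitely supported instrument cannot meet. We show that for small $\tau$ the operator is close to a differential operator of order $K-1$, which $K$ values of the instrument determine. Identification from the distribution of the outcome, which is behind Corollary~\ref{cor:binary}, has been studied under independence restrictions by Schennach and Hu (2013) and Hu, Schennach, and Shiu (2022). We restrict only finitely many conditional moments of the outcome.

Section~\ref{sec:wcme} treats the WCME model and Section~\ref{sec:ncme} the NCME model. All proofs are in the Appendix.

\section{Weakly Classical Measurement Errors}\label{sec:wcme}

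The object of interest is $\rho(x)\equiv E[Y|X^*=x]$. We observe $(Y,X,Z)$, where $X$ is a measurement of the scalar $X^*$. The instrument $Z$ takes each of the values $1,\dots,K$ with positive probability, and $K\ge2$. An instrument with a larger support can be grouped into $K$ cells. Write $f_z$ for the density of $X^*$ given $Z=z$, and $D$ for differentiation in $x$.

\begin{wcme}
$X=X^*+\varepsilon$ with $\varepsilon=\tau\xi$, where $E[\xi|X^*]=0$ and $\xi\perp Z\,|\,X^*$. The conditional density of $\xi$ given $X^*=x$ is $w(u|x)$.
\end{wcme}

We let $\tau\downarrow0$ with $\rho$, $f_z$, and $w$ fixed. The conditional moments $\mu_k(x)\equiv E[\varepsilon^k|X^*=x]$ are unknown functions of order $\tau^k$, with $\mu_0=1$ and $\mu_1=0$.

\begin{assumption}\label{a:excl}
$E[Y|X^*,X,Z]=\rho(X^*)$.
\end{assumption}

This combines the exclusion and nondifferential error conditions of EZ.

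\begin{assumption}\label{a:smooth}
The functions $\rho,f_1,\dots,f_K$ and their first $m$ derivatives are bounded, and $\int(1+|u|^m)w_m(u)\,du<\infty$, where $w_m(u)\equiv\max_{0\le\ell\le m}\sup_x|D^\ell w(u|x)|$.\footnote{EZ take the supremum over a closed interval containing the supports of $X^*$ and $X$. Theorem~\ref{thm:main} covers this case too. The standard higher-order reflection extends $w(u|\cdot)$ to $\mathbb R$ and preserves the bounds up to a constant, and away from the point of interest the proof uses nothing about $w$ except these bounds.}
\end{assumption}

For a model $\PP$, let $\|\PP\|_m$ be the largest of this integral and these supremum norms. We call the model \emph{smooth} if $\|\PP\|_m<\infty$ for every $m$. The next assumption introduces the target order $p\ge K+1$.

\begin{assumption}\label{a:cum}
The conditional cumulants of $\xi$ given $X^*$ of orders $k$ with $K<k<p$ are zero.
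\end{assumption}

In the leading case $p=K+1$, this assumption is empty. For $K=2$ and $p=4$, it is the condition $E[\xi^3|X^*]=0$ of EZ.

Our approximation to $\rho$ is built in two steps from the observable functions
\[
g_z(x)\equiv f_{X|Z}(x|z),\qquad h_z(x)\equiv E[Y|X=x,Z=z]\,g_z(x).
\]
First, define $\wt a_0(x),\dots,\wt a_{K-1}(x)$ by the $K$ linear equations
\begin{equation}\label{eq:a}
\sum_{k=0}^{K-1}\wt a_k(x)\,g_z^{(k)}(x)=h_z(x),\qquad z=1,\dots,K.
\end{equation}
Second, for $j\in\{0,1,\dots,p-2\}$ and $i\in\{0,2,3,\dots,p-1\}$, let
\begin{equation}\label{eq:B}
B_{ji}\equiv\sum_k\frac{(-1)^k\,(i+k)!}{i!\,(i+k-j)!}\;\wt a_k^{(i+k-j)}(x).
\end{equation}
The sum is over those $k\in\{0,\dots,K-1\}$ for which $i+k\ge j$ and either $k=0$ or $i+k\le p-2$. Define $\wt\rho(x)$ as the real root nearest to $\wt a_0(x)$ of the polynomial
\begin{equation}\label{eq:Pi}
\Pi(y)\equiv\det\big(B_{ji}-y\,1\{i=j\}\big)_{j,i}.
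\end{equation}
Finally, put $\wt\mu_0=1$ and $\wt\mu_1=0$, and define $\wt\mu_2(x),\dots,\wt\mu_{p-1}(x)$ by
\begin{equation}\label{eq:mu}
\sum_iB_{ji}\,\wt\mu_i(x)=\wt\rho(x)\,\wt\mu_j(x),\qquad j=1,\dots,p-2.
\end{equation}
Neither step requires knowing $\tau$. Relevance of the instrument is measured by the Wronskian $W(x)\equiv\det\big(f_z^{(k)}(x)\big)_{1\le z\le K,\;0\le k<K}$.

\begin{theorem}\label{thm:main}
Let Assumptions WCME and \ref{a:excl}--\ref{a:cum} hold with either (i) $p=K+1$ or (ii) $p=K+2$, and with $m\ge p+K-2$. Let $x$ satisfy
\begin{equation}\label{eq:rank}
\rho'(x)\,W(x)\ne0.
\end{equation}
Then $\wt\rho(x)$ and $\wt\mu_k(x)$ are well defined for small $\tau$, and
\[
\wt\rho(x)=\rho(x)+O(\tau^p),\qquad \wt\mu_k(x)=\mu_k(x)+O(\tau^p),\quad k=2,\dots,p-1.
\]
The constants depend only on $K$, $m$, an upper bound on $\|\PP\|_m$, and a lower bound on $|\rho'(x)W(x)|$.
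\end{theorem}

For $K=2$ we have $W=f_1f_2\,(f_2'/f_2-f_1'/f_1)$, and the smoothness requirement is $m\ge p$. This case gives the orders in Theorem 1 of EZ under its hypotheses. Each additional value of the instrument gains one power of $\tau$.

To see why, define the operator
\begin{equation}\label{eq:T}
T\eta(x)\equiv\int\eta(x-\tau u)\,w(u|x-\tau u)\,du.
\end{equation}
Assumptions WCME and \ref{a:excl} imply
\begin{equation}\label{eq:gh}
g_z=Tf_z,\qquad h_z=T(\rho f_z).
\end{equation}
Formally, then, $A=T\rho T^{-1}$ maps $g_z$ to $h_z$ for every $z$. For $s\ge1$, the $\tau^s$ term in the expansion of $A$ is a differential operator of order at most $s-1$. Up to $O(\tau^{K+1})$, the operator $A$ therefore has only $K$ coefficients, and \eqref{eq:a} finds them. The adjoint of the relation $AT=T\rho$ is
\[
E[(A^*\phi)(X)\,|\,X^*=x]=\rho(x)\,E[\phi(X)\,|\,X^*=x].
\]
Taking $\phi(X)=(X-x)^j$ yields an eigenvalue problem with eigenvalue $\rho(x)$ and eigenvector $(\mu_i(x))_i$. The restriction $\mu_1=0$ deletes the column $i=1$, which gives \eqref{eq:Pi}.

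\begin{example}[Three values]
Let $K=3$ and $p=4$. Up to $O(\tau^4)$, the theorem gives
\[
\mu_3=-\frac{2\wt a_2}{\wt a_0'},\qquad
\mu_2=\frac{\wt a_1-2\wt a_2'-\tfrac12\wt a_0''\mu_3}{\wt a_0'},\qquad
\rho=\wt a_0-\wt a_1'+\wt a_2''+\tfrac12\wt a_0''\mu_2+\tfrac16\wt a_0'''\mu_3 .
\]
\end{example}

\begin{remark}[The rank condition]
Suppose $f_z(x)\propto f_0(x)\exp\{\vartheta_zt(x)\}$ with distinct $\vartheta_z$. This covers a first stage with a homoskedastic Gaussian disturbance, and a single-index multinomial logit for $Z$ given $X^*$. Then
\[
W=(t')^{K(K-1)/2}\prod_zf_z\prod_{z<z'}(\vartheta_{z'}-\vartheta_z).
\]
For every $K$, condition \eqref{eq:rank} thus holds at exactly the same points as the condition of EZ.
\end{remark}

\paragraph{Sharpness}
Fix $m$, $p$, and a constant $C>\|\PP\|_m$. Consider all models $\bar\PP$ with $\|\bar\PP\|_m\le C$ that satisfy Assumptions WCME and \ref{a:excl}--\ref{a:cum} and that, at the given $\tau$, generate exactly the same distribution of $(Y,X,Z)$ as the true model $\PP$. Their values $\bar\rho(x)$ form the identified set for $\rho(x)$. Let $\Delta_\tau(x)$ be its diameter. The lower bound on $\Delta_\tau(x)$ uses the following conditions.

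\begin{assumption}\label{a:lower}
(i) $\xi$ is bounded, and $f_z(x)>0$ for all $z$.
(ii) There are an open interval $U$, a neighborhood $\mathcal N$ of $x$, and $c_0>0$, none depending on $\tau$, such that $w(u|r)\ge c_0$ on $U\times\mathcal N$, and $E[\,|Y-\rho(X^*)|\mid X^*,X,Z]\ge c_0$ when $X^*\in\mathcal N$.
(iii) The Taylor series at $x$ of the $2K$ functions $f_z$ and $\rho f_z$ are linearly independent. So are those of the $pK$ functions $r^jf_z(r)$, $0\le j<p$.
\end{assumption}

Appendix~\ref{app:verify} verifies these conditions in an example, for every $K$ and $p$.

\begin{theorem}\label{thm:sharp}
Let $K\ge2$ and $p\ge K+1$ be arbitrary, and let $\PP$ be a smooth model satisfying Assumptions WCME and \ref{a:excl}--\ref{a:cum}.

(a) Suppose $D^\ell(\rho'W)(x)\neq0$ for some $\ell\ge0$. There is $m_0$, depending only on $K$, $p$, and $\ell$, such that $\Delta_\tau(x)=O(\tau^p)$ whenever $m\ge m_0$.

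(b) Suppose \eqref{eq:rank} and Assumption~\ref{a:lower} hold. Then $\liminf_{\tau\downarrow0}\tau^{-p}\Delta_\tau(x)>0$ for every $m\ge p$.
\end{theorem}

By part (b), no functional of the observable distribution improves on the orders of Theorem~\ref{thm:main} uniformly over a class with fixed smoothness bounds, however large $m$ is. Both orders of EZ are therefore optimal for a binary instrument under their assumptions.

Part (a) goes beyond Theorem~\ref{thm:main} in two ways, at the cost of more smoothness and without a closed formula. First, it allows \eqref{eq:rank} to fail, as it does at a turning point of $\rho$. If $\rho$ is analytic and nonconstant, and the $f_z$ are analytic and linearly independent, then $\rho'W$ is a nonzero analytic function and part (a) applies at \emph{every} $x$. Second, it allows any $p$. If the error is known to be conditionally Gaussian with an unknown variance function, Assumption~\ref{a:cum} holds for $K=2$ and all $p$, so a binary instrument attains every order.

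\begin{remark}
Part (b) concerns the class defined by Assumption~\ref{a:cum}. We do not determine the best order when the error is known to be exactly symmetric.
\end{remark}

\paragraph{Binary Instruments}
With an unrestricted error distribution, a binary instrument can pass the order $\tau^3$ only under further assumptions. It is enough to extend Assumption~\ref{a:excl} to a few powers of $Y$, because we can then exchange the roles of $Y$ and $Z$. Given functions $\wt\mu_k$, define an approximation to $T$ and to its inverse by
\begin{equation}\label{eq:S}
\wt T\eta\equiv\sum_{k<p}\frac{(-D)^k(\wt\mu_k\eta)}{k!},\qquad \wt S\equiv\sum_{i=0}^{p-1}(1-\wt T)^i.
\end{equation}

\begin{corollary}\label{cor:binary}
Let $Z$ be binary, let $p\ge3$, and consider a smooth model satisfying Assumption WCME. Suppose $E[Y^j|X^*,X,Z]=\rho_j(X^*)$ for $0\le j\le p-2$. Suppose also that the $\rho_j$ and $\pi(r)\equiv P(Z=1|X^*=r)$ are fixed bounded functions with bounded derivatives of all orders. Put
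\[
G_j(r)\equiv E[Y^j|X=r]f_X(r),\qquad H_j(r)\equiv E[Y^j1\{Z=1\}|X=r]f_X(r),
\]
and compute $\wt\mu_k$ from \eqref{eq:a}--\eqref{eq:mu}, with the $p-1$ pairs $(G_j,H_j)$ in place of the $K$ pairs $(g_z,h_z)$. If $f_{X^*}$, $\pi'$, and the Wronskian of $\rho_0,\dots,\rho_{p-2}$ are nonzero at $x$, then
\[
\wt SG_1(x)\big/\wt SG_0(x)=\rho(x)+O(\tau^p).
\]
\end{corollary}

For instance, suppose the first $p-2$ moments of $Y-\rho(X^*)$ given $(X^*,X,Z)$ are constant. Then $\rho_j$ is a monic polynomial of degree $j$ in $\rho$, so the Wronskian is a positive multiple of a power of $\rho'$. Since $\pi'=\pi(1-\pi)(f_1'/f_1-f_2'/f_2)$, the rank condition of the corollary is then that of EZ, for every $p$. In particular, a homoskedastic regression error yields the order $\tau^4$ with a skewed measurement error.

\paragraph{Nonparametric Estimation}
Given a random sample of size $n$, let $\wh g_z$ be the kernel density estimator in the subsample with $Z=z$. Let $\wh h_z$ be the same average with each term multiplied by $Y$. Use a smooth, compactly supported kernel of order $m$ and the bandwidth $b_n=n^{-1/(2m+1)}$. Substituting these estimators in \eqref{eq:a}--\eqref{eq:Pi} defines $\wh\rho(x)$.

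\begin{lemma}\label{lem:rate}
Under the hypotheses of Theorem~\ref{thm:main}, if $\tau=\tau_n\to0$ and $E[Y^2|X^*,X,Z]$ is bounded uniformly in $n$, then
\[
\wh\rho(x)-\rho(x)=O_p\Big(n^{-\frac{m-K+1}{2m+1}}+\tau_n^p\Big).
\]
\end{lemma}

For $K=2$ this is the rate in Lemma 3 of EZ. A larger $K$ reduces the bias but requires estimating more derivatives. For example, take skewed errors, $m=7$, and $\tau_n=n^{-1/12}$. The rate of EZ is then $n^{-1/4}$, while $K=3$ gives $n^{-1/3}$.

\section{General Non-Classical Measurement Error}\label{sec:ncme}

Now let $\mathcal X^*$ denote the true covariate. Let $X$ be an unknown function of $\mathcal X^*$ and of a random vector that is independent of $(Y,\mathcal X^*,Z)$. Suppose that $\nu(\varkappa)\equiv E[X|\mathcal X^*=\varkappa]$ is strictly increasing.

We use a reduction due to EZ. The variable $X^*\equiv\nu(\mathcal X^*)$ satisfies $E[X|X^*]=X^*$, so Section~\ref{sec:wcme} applies to $\rho(x)=E[Y|X^*=x]$. Moreover, $E[Y|\mathcal X^*=\varkappa]=\rho(\nu(\varkappa))$, and $\nu$ matches the quantiles of $\mathcal X^*$ with those of $X^*$. It remains to recover the quantiles of $X^*$ to the higher order. Let
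\[
\wt F\equiv F_X+\sum_{k=2}^{p-1}\frac{(-D)^{k-1}\big(\wt\mu_k\,\wt Sf_X\big)}{k!},
\]
and let $\wt Q(s)$ be the solution of $\wt F(\cdot)=s$ nearest to the $s$-quantile of $X$.

\begin{theorem}\label{thm:ncme}
Suppose the model for $(Y,X^*,X,Z)$ is smooth and satisfies the hypotheses of Theorem~\ref{thm:main} at $x=\nu(\varkappa)$. Then, with $s=F_{\mathcal X^*}(\varkappa)$,
\[
\wt\rho\big(\wt Q(s)\big)=E[Y|\mathcal X^*=\varkappa]+O(\tau^p).
\]
\end{theorem}

The left-hand side depends only on $s$ and the observable distribution. The mean outcome at a given quantile of $\mathcal X^*$ is thus identified up to $O(\tau^{K+1})$. If the marginal distribution of $\mathcal X^*$ is known, the same holds for the mean outcome at a given value $\varkappa$.

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Carroll, R. J. and L. A. Stefanski (1990): ``Approximate Quasi-Likelihood Estimation in Models with Surrogate Predictors,'' \emph{Journal of the American Statistical Association}, 85, 652--663.
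\item Chesher, A. (1991): ``The Effect of Measurement Error,'' \emph{Biometrika}, 78, 451--462.
\item Evdokimov, K. S. and A. Zeleneev (2024): ``Nonparametric Identification and Estimation with Non-Classical Errors-in-Variables,'' arXiv:2403.11309.
\item Evdokimov, K. S. and A. Zeleneev (2026): ``Simple Estimation of Semiparametric Models with Measurement Errors,'' arXiv:2306.14311, version of November 2026.
\item Hu, Y. (2008): ``Identification and Estimation of Nonlinear Models with Misclassification Error Using Instrumental Variables: A General Solution,'' \emph{Journal of Econometrics}, 144, 27--61.
\item Hu, Y. and S. M. Schennach (2008): ``Instrumental Variable Treatment of Nonclassical Measurement Error Models,'' \emph{Econometrica}, 76, 195--216.
\item Hu, Y., S. M. Schennach, and J.-L. Shiu (2022): ``Identification of Nonparametric Monotonic Regression Models with Continuous Nonclassical Measurement Errors,'' \emph{Journal of Econometrics}, 226, 269--294.
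\item Schennach, S. M. (2020): ``Mismeasured and Unobserved Variables,'' in \emph{Handbook of Econometrics}, vol.~7A, Elsevier.
\item Schennach, S. M. and Y. Hu (2013): ``Nonparametric Identification and Semiparametric Estimation of Classical Measurement Error Models Without Side Information,'' \emph{Journal of the American Statistical Association}, 108, 177--186.
\item Wolter, K. M. and W. A. Fuller (1982): ``Estimation of Nonlinear Errors-in-Variables Models,'' \emph{Annals of Statistics}, 10, 539--548.
\end{list}

\appendix
\numberwithin{equation}{section}

\section{Proofs}

We translate the point of interest to $0$, so that $x$ is a free variable. Inside operators, functions act by multiplication: $D^k\mu$ is the operator $\eta\mapsto D^k(\mu\eta)$. We write $[L,\rho]=L\rho-\rho L$ and $a\wedge b=\min(a,b)$. A star on an operator denotes its formal adjoint. Let
\[
L_k\equiv(-D)^k\mu_k/k!,\qquad T_s\equiv\sum_{0\le k<s}L_k,
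\]
so that $T_0=0$ and $T_1=T_2=1$. By the formula for moments in terms of cumulants, Assumption~\ref{a:cum} is equivalent to
\begin{equation}\label{eq:P}
\mu_k=P_k(\mu_2,\dots,\mu_K),\qquad K<k<p.
\end{equation}
Here $P_k$ is a universal polynomial. Each of its monomials has at least two factors, and their indices sum to $k$.

\subsection{Proof of Theorem \ref{thm:main}}

Three lemmas precede the proof. The first expands $T$, the second constructs the operator $A$, and the third compares the coefficients of $A$ with the $\wt a_k$. The argument uses \eqref{eq:gh}, but never that the $f_z$ are densities.

\subsubsection{Auxiliary lemmas}

For an operator $S$, let $\Gamma_S(\lambda,\eta)\equiv S(\lambda\eta)-\lambda S\eta-\eta S\lambda+\lambda\eta S1$.

\begin{alemma}\label{l:exp}
Let $\lambda$, $\eta$, and their first $m$ derivatives be bounded. Uniformly in $x$:

(a) $D^\ell(T-T_s)\eta=O(\tau^s)$ if $s+\ell\le m$;

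(b) $D^\ell(\Gamma_T-\Gamma_{T_s})(\lambda,\eta)=O(\tau^s)$ if $2\le s\le m$ and $s+\ell\le m+1$.
\end{alemma}

\begin{proof}
The envelope $w_m$ justifies all differentiations under the integral sign.

(a) With $G_u(x)=\eta(x)w(u|x)$, we have $D^\ell T\eta(x)=\int G_u^{(\ell)}(x-\tau u)\,du$. Expand the integrand in $\tau u$ through degree $s-1$. The term of degree $k$ integrates to $D^\ell L_k\eta$. The remainder is at most a constant times $|\tau u|^sw_m(u)$.

(b) We have
\begin{align*}
\Gamma_T(\lambda,\eta)(x)&=\int\{\lambda(x-\tau u)-\lambda(x)\}\{\eta(x-\tau u)-\eta(x)\}\,w(u|x-\tau u)\,du\\
&=\int(\tau u)^2R_u(x,\tau u)\,du,
\end{align*}
where $R_u(x,y)=w(u|x-y)\int_0^1\lambda'(x-ty)\,dt\int_0^1\eta'(x-ty)\,dt$. The partial derivatives of $R_u$ of total order at most $m-1$ are bounded by a constant times $w_m(u)$. Since $\ell+s-2\le m-1$, we can expand $D^\ell R_u$ in $y$ with a remainder of order $|y|^{s-2}w_m(u)$. Hence $D^\ell\Gamma_T=D^\ell V+O(\tau^s)$, where $V$ is a polynomial in $\tau$ of degree less than $s$ that does not depend on $\ell$. Taking $\ell=0$ and comparing with (a) shows that $V=\Gamma_{T_s}$.
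\end{proof}

To avoid using more than $m$ derivatives, we do the operator algebra on polynomials. Let $\rho^\circ$, $f_z^\circ$, and $\mu_k^\circ$ for $k\le K$ be the Taylor polynomials of degree $m$ at $0$. In case (ii), put $\mu^\circ_{K+1}=P_{K+1}(\mu_2^\circ,\dots,\mu_K^\circ)$. Each of these polynomials has the same derivatives at $0$ as the original function through order $m$. Let $T^\circ\equiv\sum_{k<p}(-D)^k\mu_k^\circ/k!$. For polynomials in $(x,\tau)$, and for operators with such coefficients, $O(\tau^s)$ means divisibility by $\tau^s$.

\begin{alemma}\label{l:A}
There is an operator $A=\sum_{k=0}^{K-1}a_kD^k$, with coefficients polynomial in $(x,\tau)$, such that
\[
AT^\circ=T^\circ\rho^\circ+O(\tau^p),\qquad a_0=\rho^\circ+O(\tau^2),\qquad a_k=O(\tau^{k+1})\quad(k\ge1).
\]
\end{alemma}

\begin{proof}
The operator $T^\circ=1+O(\tau^2)$ is invertible as a formal power series in $\tau$. In both $T^\circ$ and its inverse, the $\tau^s$ term has order at most $s$. Let $A$ consist of the terms of degree less than $p$ in $\tau$ of
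\[
T^\circ\rho^\circ(T^\circ)^{-1}=\rho^\circ+[T^\circ,\rho^\circ](T^\circ)^{-1}.
\]
A commutator with a function lowers the order by one. So $A$ has no $\tau^1$ term, and for $s\ge2$ its $\tau^s$ term has order at most $s-1$. This proves the lemma in case (i).

In case (ii), it remains to show that the $\tau^{K+1}$ term does not contain $D^K$. Put $t(\zeta)=\sum_{k<p}\mu_k^\circ(-\zeta)^k/k!$. Leading coefficients multiply under composition, and the leading term of $[D^k\mu,\rho]$ is $k\mu\rho'D^{k-1}$. The coefficient in question is therefore that of $\zeta^K$ in $(\rho^\circ)'\,\partial_\zeta t/t=(\rho^\circ)'\,\partial_\zeta\log t$. This is a multiple of the cumulant of order $K+1$ formed from the $\mu_k^\circ$, which is zero by the choice of $\mu^\circ_{K+1}$.
\end{proof}

\begin{alemma}\label{l:coef}
For small $\tau$, system \eqref{eq:a} is nonsingular near $0$. For $0\le\ell\le p-1$,
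\[
D^\ell(\wt a_0-a_0)(0)=O(\tau^{p\wedge(m-\ell)}),\qquad
D^\ell(\wt a_k-a_k)(0)=O(\tau^{p\wedge(m+1-\ell)})\quad(k\ge1).
\]
\end{alemma}

\begin{proof}
All derivatives are evaluated at $0$. Note that $\ell+K-1\le m$. For $\eta\in\{1,\rho,f_z,\rho f_z\}$, let $e[\eta]=T\eta-T^\circ\eta^\circ$, where $(\rho f_z)^\circ$ means $\rho^\circ f_z^\circ$. Then
\begin{equation}\label{eq:e1}
D^ie[\eta]=O(\tau^{p\wedge(m-i)}),\qquad i\le m.
\end{equation}
To see this, apply Lemma~\ref{l:exp}(a) with $s=p\wedge(m-i)$. The terms of degree less than $s$ in $\tau$ involve at most $m$ derivatives, so they cancel against those of $D^iT^\circ\eta^\circ$.

Let $\omega=e[\rho]-\rho\,e[1]$, which does not depend on $z$, and let $E_z=e[\rho f_z]-\rho\,e[f_z]-\omega f_z$. Through order $m$, the derivatives of $E_z$ equal those of $\Gamma_T(\rho,f_z)-\Gamma_{T^\circ}(\rho^\circ,f_z^\circ)$. The same cancellation, now using Lemma~\ref{l:exp}(b) with $s=p\wedge(m+1-\ell)$, gives
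\begin{equation}\label{eq:e2}
D^\ell E_z=O(\tau^{p\wedge(m+1-\ell)}).
\end{equation}

By \eqref{eq:gh} and Lemma~\ref{l:A}, $h_z-Ag_z=e[\rho f_z]-Ae[f_z]+O(\tau^p)$, where the last term is a polynomial. Together with \eqref{eq:a}, this yields
\begin{equation}\label{eq:res}
\sum_{k<K}\big(\wt a_k-a_k-\omega1\{k=0\}\big)g_z^{(k)}=E_z-(A-\rho)e[f_z]-\omega(g_z-f_z)+O(\tau^p).
\end{equation}
The $\ell$th derivative of each term on the right is $O(\tau^{p\wedge(m+1-\ell)})$. For the first term, this is \eqref{eq:e2}. In the second, the part containing $D^k$ contributes $O(\tau^{k+1}\tau^{p\wedge(m-k-\ell)})$, by Lemma~\ref{l:A} and \eqref{eq:e1}. For the third, combine \eqref{eq:e1} with $D^i(g_z-f_z)=O(\tau)$, which holds for $i\le m-1$.

The matrix $(g_z^{(k)})_{z,\,k<K}$ has $p-1$ bounded derivatives, and its determinant at $0$ is $W(0)+O(\tau)$. Its inverse therefore has $p-1$ derivatives at $0$ that stay bounded as $\tau\to0$. Solving \eqref{eq:res} and applying the Leibniz rule proves the claim for $k\ge1$. For $k=0$, add the bound on $\omega$ from \eqref{eq:e1}.
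\end{proof}

\subsubsection{Proof of the main result}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Taking adjoints in Lemma~\ref{l:A} gives $T^{\circ*}A^*=\rho^\circ T^{\circ*}+O(\tau^p)$, where $T^{\circ*}=\sum_{i<p}\mu_i^\circ D^i/i!$ and $A^*=\sum_k(-D)^ka_k$. Apply both sides to $x^j$, $j\le p-2$, and evaluate at $0$:
\begin{equation}\label{eq:adj}
\sum_{i<p}\mu_i(0)\sum_{k<K,\;i+k\ge j}\frac{(-1)^k(i+k)!}{i!\,(i+k-j)!}\,a_k^{(i+k-j)}(0)=\rho(0)\mu_j(0)+O(\tau^p).
\end{equation}
The terms with $i=1$ vanish. Those with $k\ge1$ and $i+k\ge p-1$ are $O(\tau^{i+k+1})=O(\tau^p)$. The remaining terms are the ones kept in \eqref{eq:B}, and in each of them $\ell=i+k-j\le p-1$.

By Lemma~\ref{l:coef}, replacing $a_k$ with $\wt a_k$ changes each remaining term by $O(\tau^p)$. Indeed, $i+m-\ell\ge m\ge p$ if $k=0$, and $i+m+1-\ell\ge m+2-K\ge p$ if $k\ge1$. Therefore
\begin{equation}\label{eq:eig}
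\sum_i\big(B_{ji}-\rho(0)1\{i=j\}\big)\mu_i(0)=O(\tau^p),\qquad j=0,\dots,p-2.
\end{equation}
In the determinant $\Pi(\rho(0))$, add $\mu_i(0)$ times column $i$ to column $0$, for each $i\ge2$. Column $0$ becomes the left-hand side of \eqref{eq:eig}. The other entries are bounded, so $\Pi(\rho(0))=O(\tau^p)$.

Since $p-1<m$, Lemmas~\ref{l:A} and \ref{l:coef} also give
\[
B_{ji}=1\{i\ge j\}\,\rho^{(i-j)}(0)/(i-j)!+O(\tau).
\]
In the limit, column $0$ of the matrix in \eqref{eq:Pi} has the single nonzero entry $\rho(0)-y$, in row $0$. At $y=\rho(0)$, the limit of the block with rows $j\ge1$ and columns $i\ge2$ is triangular, with $\rho'(0)$ on its diagonal. Hence the coefficients of $\Pi$ converge, at rate $\tau$, to those of a polynomial with a root at $\rho(0)$ and slope $-\rho'(0)^{p-2}\ne0$ there.

For small $\tau$, $|\Pi'|$ is thus bounded away from zero on a fixed interval around $\rho(0)$. So $\Pi$ has exactly one root in this interval, and that root is $\rho(0)+O(\tau^p)$. Because $\wt a_0(0)=\rho(0)+O(\tau)$, it is the root that defines $\wt\rho(0)$.

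The matrix of the linear system \eqref{eq:mu} converges to the same triangular block. Subtracting \eqref{eq:eig} from \eqref{eq:mu} then gives $\wt\mu_i(0)-\mu_i(0)=O(\tau^p)$. Every constant used above depends only on the quantities listed in the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

Bars denote objects of an alternative model. Collect the differences between the two models in $\theta=(\phi_1,\dots,\phi_K,\psi,\gamma_2,\dots,\gamma_K)$, where
\[
\phi_z=\bar f_z-f_z,\qquad\psi=\bar\rho-\rho,\qquad\gamma_k=\bar\mu_k-\mu_k.
\]
In this subsection $\eta=(f_z,\rho f_z)_{z\le K}$ and $\bar\eta=(\bar f_z,\bar\rho\bar f_z)_{z\le K}$ are vectors of $2K$ functions. Put $L_\gamma=\sum_{k=2}^K(-D)^k\gamma_k/k!$. The leading linear part of $\bar T\bar\eta-T\eta$ is
\[
\LL\theta\equiv\big(\phi_z+L_\gamma f_z,\;\;\rho\phi_z+\psi f_z+L_\gamma(\rho f_z)\big)_{z\le K}.
\]
Let $I$ be a compact interval around $0$ such that $\rho'W$ has no zero in $I\setminus\{0\}$. Write $\|\cdot\|_j$ for the largest supremum on $I$ of the derivatives of orders $0,\dots,j$.

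\begin{alemma}\label{l:inv}
(a) If $\rho'(0)W(0)\ne0$, then on $I$ the operator $\LL$ has an inverse, which is a matrix of differential operators with smooth coefficients.

(b) If $D^\ell(\rho'W)(0)\ne0$, there is $d=d(K,\ell)$ such that $\|\theta\|_j\le C_j\|\LL\theta\|_{j+d}$ for all $j$ and all $\theta\in C^{j+d+K}(I)$.
\end{alemma}

\begin{proof}
The equation $\LL\theta=(e_{1z},e_{2z})_z$ is equivalent to
\[
\phi_z=e_{1z}-L_\gamma f_z,\qquad(\psi+[L_\gamma,\rho])f_z=e_{2z}-\rho e_{1z},\qquad z\le K.
\]
Write $\psi+[L_\gamma,\rho]=\sum_{i<K}\alpha_iD^i$. The second set of equations is a linear system for the $\alpha_i$ with determinant $W$. By the Leibniz rule, $\alpha_0-\psi$ is a linear differential expression in $\gamma$, and for $2\le k\le K$,
\begin{equation}\label{eq:tri}
\alpha_{k-1}=\frac{(-1)^k\rho'}{(k-1)!}\,\gamma_k+\big(\text{smooth linear combination of }\gamma_l^{(i)},\ l>k,\ i\le l-k\big).
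\end{equation}
We can therefore solve in turn for the $\alpha_i$, for $\gamma_K,\dots,\gamma_2$, for $\psi$, and for the $\phi_z$. The only divisions are by $W$ and by $\rho'$. This proves (a).

For (b), each of $W$ and $\rho'$ equals $x^i$, for some $i\le\ell$, times a smooth function without zeros in $I$. The identity $F(x)/x=\int_0^1F'(tx)\,dt$, valid when $F(0)=0$, shows that each division costs at most $\ell$ derivatives. Each substitution costs at most $K$ derivatives, and the number of steps depends only on $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}, Part (a)]
Constants are uniform over the admissible alternatives. Observational equivalence and continuity give $\bar T\bar\eta=T\eta$. Lemma~\ref{l:exp}(a) then implies $\|\phi_z\|_{m-2}=O(\tau^2)$. It also implies that, in the norm $\|\cdot\|_{m-p}$,
\[
(\bar\eta-\eta)+(\bar T_p-T_p)\eta+(\bar T_p-1)(\bar\eta-\eta)=O(\tau^p).
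\]
The left-hand side differs from $\LL\theta$ by terms of three kinds: the products $\psi\phi_z$, the term $(\bar T_p-1)(\bar\eta-\eta)$, and the terms containing $\bar\mu_k-\mu_k$ for $K<k<p$. For $j\le m-p$, each has $\|\cdot\|_j$ norm $O(\tau^2\|\theta\|_{j+p})$. For the third kind this follows from \eqref{eq:P}. By Lemma~\ref{l:inv}(b),
\[
\|\theta\|_j=O\big(\tau^p+\tau^2\|\theta\|_{j+d+p}\big)\qquad\text{if }j+d+p\le m.
\]
Take $m_0=p(d+p)$. Since $\|\theta\|_m=O(1)$, applying this inequality $p$ times gives $\|\theta\|_0=O(\tau^p)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}, Part (b)]
We perturb the $p$th moment of the error and offset the effect on $(g_z,h_z)$, first to a high order and then exactly. In this proof, a function is $O(\tau^s)$ if it and each of its derivatives are uniformly $O(\tau^s)$.

By Assumption~\ref{a:lower}(iii), there are $l_1<\dots<l_{2K}$ such that the vectors $\eta^{(l_a)}(0)$ form a basis of $\mathbb R^{2K}$. Shrink $I$ so that $I\subset\mathcal N$ and so that, on $I$, these vectors remain a basis, all $f_z$ are positive, and $\rho$ varies by at most $c_0/4$. Let $I_0$ be a compact interval around $0$ in the interior of $I$. Put $N=p+l_{2K}+1$.

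Choose smooth functions $\chi_0,\dots,\chi_N$, compactly supported in $U$, with $\int u^i\chi_k(u)\,du=1\{i=k\}$ for $0\le i\le N$. Choose a smooth $b$, supported in $I_0$, that equals $x^{p-1}$ near $0$. Let $c>0$ be a small constant.

\medskip\noindent\textbf{1. An approximate solution.}
Given $\theta$ supported in $I_0$, define $\bar f_z$, $\bar\rho$, and $\bar\mu_2,\dots,\bar\mu_K$ as above. Define $\bar\mu_k$ for $K<k<p$ by \eqref{eq:P}, and put $\bar\mu_p=\mu_p+c\tau^pb$. These moments are generated by
\begin{equation}\label{eq:wbar}
\bar w(u|r)=w(u|r)+\sum_{k=2}^p\tau^{-k}\{\bar\mu_k(r)-\mu_k(r)\}\chi_k(u),
\end{equation}
which leaves the other moments of orders $0,\dots,N$ unchanged.

Let $\Phi(\theta)=\bar T_N\bar\eta-T_N\eta$. This function is supported in $I_0$, and $\Phi(0)=c\tau^p(-D)^p(b\eta)/p!$. If $\theta$ and $\theta'$ are $O(\tau^p)$ and $\theta-\theta'=O(\tau^s)$, then
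\[
\Phi(\theta)-\Phi(\theta')=\LL(\theta-\theta')+O(\tau^{s+1}).
\]
The reason is that every term not included in $\LL$ carries an extra factor that is either a moment of order at least two or a component of $\theta$ or $\theta'$.

Set $\theta_0=0$ and $\theta_{i+1}=\theta_i-\LL^{-1}\Phi(\theta_i)$. By Lemma~\ref{l:inv}(a) and induction, $\theta_i$ is supported in $I_0$ and $\Phi(\theta_i)=O(\tau^{p+i})$. Take $\theta=\theta_{N-p}$. Then
\[
\theta=c\tau^p\theta^\dagger+O(\tau^{p+1}),\qquad\text{where}\quad\LL\theta^\dagger=-(-D)^p(b\eta)/p!.
\]
Also $\bar w-w=c\,b(r)\chi_p(u)+O(\tau)$, with support in $U\times I_0$. Lemma~\ref{l:exp}(a) now shows that the residual $e\equiv\bar T\bar\eta-T\eta$ is $O(\tau^N)$. Since $\xi$ is bounded, $e$ is supported within a distance $O(\tau)$ of $I_0$.

\medskip\noindent\textbf{2. The regression function changes at order $\tau^p$.}
Let $L=L_{\gamma^\dagger}+(-D)^pb/p!$ and $M=\psi^\dagger+[L,\rho]=\sum_{i<p}\alpha_iD^i$. The equation for $\theta^\dagger$ gives $Mf_z=0$ for all $z$. For $i\ge K$, only $b$ contributes to $\alpha_i$, and the Leibniz rule gives
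\[
\alpha_i(x)=(-1)^p\binom{p-1}{i}\rho'(0)\frac{x^i}{i!}+O(|x|^{i+1})\qquad\text{as }x\to0.
\]
Since $Mf_z=0$ and $W(0)\neq0$, it follows that $\alpha_i(x)=O(|x|^K)$ for $i<K$.

Relation \eqref{eq:tri} holds for $M$ once $\gamma_p=b$ is included among the $\gamma_l$. Downward induction on $k$ yields $\gamma_k^\dagger(x)=O(|x|^{k-1})$. All coefficients of $L^*=\sum_k\gamma^\dagger_kD^k/k!+bD^p/p!$ therefore vanish at $0$. As $M^*1=\psi^\dagger-L^*(\rho)$, we obtain
\[
\psi^\dagger(0)=\sum_{i<p}(-1)^i\alpha_i^{(i)}(0)=(-1)^p\rho'(0)\sum_{i=K}^{p-1}(-1)^i\binom{p-1}{i}=(-1)^{p+K}\binom{p-2}{K-1}\rho'(0)\ne0.
\]

\medskip\noindent\textbf{3. Removing the low moments of the residual.}
For $\phi$ supported in $I_0$ and $j<p$,
\[
\int x^j\,\bar T\phi(x)\,dx=\int\{r^j+O(\tau)\}\phi(r)\,dr.
\]
Fix $p$ smooth functions supported in $I_0$ that are dual to $1,r,\dots,r^{p-1}$ under integration. Add a linear combination of them to each $\bar f_z$, so that the moments of $\bar T\bar f_z-g_z$ of orders $0,\dots,p-1$ vanish.

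Next, by Assumption~\ref{a:lower}(iii), we can fix $pK$ smooth functions supported in $I_0$ that are dual to the functions $r^jf_z(r)$. Add a linear combination of them to $\bar\rho$, so that the same moments of every $\bar T(\bar\rho\bar f_z)-h_z$ vanish.

Each adjustment solves a linear system whose matrix tends to the identity and whose right-hand side is $O(\tau^N)$. So the adjustments and the new residual $e$ are $O(\tau^N)$. Integrating $p$ times, we can write $e=D^pV$, where $V=O(\tau^N)$ is also supported within a distance $O(\tau)$ of $I_0$.

\medskip\noindent\textbf{4. Removing the residual.}
Consider
\[
H(x,r)=\sum_{a=1}^{2K}\beta_a(x)\,\tau^{-1-l_a}\chi_{l_a}\Big(\frac{x-r}{\tau}\Big).
\]
A Taylor expansion of $\bar\eta=\eta+O(\tau^p)$ gives
\[
\int H(x,r)\bar\eta(r)\,dr=\sum_a\beta_a(x)\Big\{\frac{(-1)^{l_a}}{l_a!}\,\eta^{(l_a)}(x)+O(\tau)\Big\}.
\]
We can therefore choose $\beta_a=O(\tau^N)$, vanishing outside the support of $V$, so that this integral equals $-V(x)$. Add $\partial_x^pH(x,r)$ to the conditional density of $X$ given $X^*=r$. This changes $\bar T\bar\eta$ by $-D^pV=-e$, so now
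\begin{equation}\label{eq:exact}
\bar T\bar f_z=g_z,\qquad\bar T(\bar\rho\bar f_z)=h_z,\qquad z\le K.
\end{equation}
Integration by parts in $x$ shows that the addition leaves the conditional moments of orders $0,\dots,p-1$ unchanged. In terms of $\bar w$, it adds constant multiples of
\[
\tau^{-l_a-i}\beta_a^{(p-i)}(r+\tau u)\,\chi_{l_a}^{(i)}(u),\qquad 0\le i\le p,
\]
which are $O(\tau)$ by the choice of $N$. Thus $\bar w-w=c\,b(r)\chi_p(u)+O(\tau)$ still holds, now with support in $U\times I$.

Fix $c$ small enough. For all small $\tau$, the functions $\bar w$ and $\bar f_z$ are then nonnegative and $\|\bar\PP\|_m\le C$. Each $\bar f_z$ integrates to one by \eqref{eq:exact}. Assumptions WCME and \ref{a:cum} hold by construction.

\medskip\noindent\textbf{5. Matching the distribution of the outcome.}
The functions $\bar w(\cdot|r)$, $\bar f_z(r)$, and $\bar\rho(r)$ equal the true ones for $r\notin I$. By \eqref{eq:exact}, the two models therefore share the distribution of $(X,Z)$, the probability $P(X^*\in I|X,Z)$, and the mean
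\[
y_0\equiv E[\rho(X^*)|X,Z,X^*\in I]=\bar E[\bar\rho(X^*)|X,Z,X^*\in I].
\]
For $X^*\notin I$, keep the true conditional law of $Y$ given $(X^*,X,Z)$.

For $X^*\in I$, let $Q_0$ be the true law of $Y$ given $(X,Z)$ and the event $X^*\in I$, and let $E_0$ be its expectation. Then $E_0Y=y_0$ and $E_0|Y-y_0|\ge3c_0/4$. The function
\[
J(y)=\frac{\operatorname{sgn}(y-y_0)-E_0\operatorname{sgn}(Y-y_0)}{E_0|Y-y_0|}
\]
satisfies $E_0J(Y)=0$, $E_0[YJ(Y)]=1$, and $|J|\le8/(3c_0)$. In the alternative model, given $(X,Z)$ and $X^*=r\in I$, draw $Y$ from
\[
\{1+(\bar\rho(r)-y_0)J(y)\}\,Q_0(dy).
\]
For small $\tau$ we have $|\bar\rho(r)-y_0|\le c_0/3$, so this is a probability measure. Its mean is $\bar\rho(r)$, so Assumption~\ref{a:excl} holds. Its average over $r\in I$ given $(X,Z)$ is $Q_0$, so the two models generate the same law of $(Y,X,Z)$.

Finally, $\bar\rho(0)-\rho(0)=c\,\psi^\dagger(0)\tau^p+O(\tau^{p+1})$, and $\psi^\dagger(0)\ne0$ by Step 2.
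\end{proof}

\subsection{Proof of Corollary \ref{cor:binary}}

\begin{alemma}\label{l:deriv}
Suppose the hypotheses of Theorem~\ref{thm:main} hold for every $m$, and let $\eta$ be bounded with bounded derivatives of all orders. On a fixed neighborhood of $0$, the functions $\wt\rho-\rho$, $\wt\mu_k-\mu_k$, and $\wt ST\eta-\eta$, and each of their derivatives, are uniformly $O(\tau^p)$.
\end{alemma}

\begin{proof}
Formula \eqref{eq:T} makes $g_z$ and $h_z$ smooth functions of $(x,\tau)\in\mathbb R^2$. Hence the $\wt a_k$ and $B_{ji}$ are smooth near $(0,0)$. The root $\wt\rho$ is simple there, so it is smooth by the implicit function theorem. The same is then true of the $\wt\mu_k$.

Theorem~\ref{thm:main} applies at every $x$ near $0$. It shows that the $\tau$-derivatives of $\wt\rho-\rho$ and $\wt\mu_k-\mu_k$ of orders less than $p$ vanish on $\{\tau=0\}$. Each difference is therefore $\tau^p$ times a smooth function of $(x,\tau)$.

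With Lemma~\ref{l:exp}(a), this gives $T\eta=\wt T\eta+O(\tau^p)$, together with all derivatives. It remains to note that $\wt S\wt T=1-(1-\wt T)^p$ and that the coefficients of $1-\wt T$ are $O(\tau^2)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:binary}]
The hypotheses give $G_j=T(\rho_jf_{X^*})$ and $H_j=T(\pi\rho_jf_{X^*})$. This is \eqref{eq:gh} with $K=p-1$, with $\pi$ in place of $\rho$, and with the functions $\rho_jf_{X^*}$ in place of the $f_z$. Their Wronskian is $f_{X^*}^{\,p-1}$ times that of the $\rho_j$, so \eqref{eq:rank} holds. The proofs of Theorem~\ref{thm:main}(i) and Lemma~\ref{l:deriv} apply without change. They give $\wt SG_j=\rho_jf_{X^*}+O(\tau^p)$, and the claim follows since $\rho_0=1$ and $\rho_1=\rho$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:rate}}

\begin{proof}
Write $\delta=\max(b_n,\tau_n)$ and $r_n=b_n^{m-K+1}+\tau_n^p$. Since $m-K+2\ge p$, we have $\delta^{m-K+2}\le r_n$ for large $n$. All derivatives are evaluated at $0$.

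By Lemma~\ref{l:exp}(a), $g_z$ and $h_z$ have $m$ derivatives bounded uniformly in $\tau$. For $i\le m$, the estimators of their $i$th derivatives have bias $O(b_n^{m-i})$ and variance $O(n^{-1}b_n^{-2i-1})$. Their errors are thus $O_p(b_n^{m-i})$. From \eqref{eq:a},
\[
\sum_k(\wh a_k-\wt a_k)\,\wh g_z^{(k)}=(\wh h_z-h_z)-\sum_k\wt a_k\,(\wh g_z-g_z)^{(k)}.
\]
For $k\ge1$ and $\ell\le p-1$, Lemmas~\ref{l:A} and \ref{l:coef} give $D^\ell\wt a_k=O(\tau_n^{k+1})$, because $m+1-\ell\ge K$. The inverse of the matrix $(\wh g_z^{(k)})$ and its first $p-1$ derivatives are $O_p(1)$. Hence, for all $k$,
\[
D^\ell(\wh a_k-\wt a_k)=O_p\big(b_n^{m-\ell}+\delta^{m+1-\ell}\big),\qquad\ell\le p-1.
\]
In particular, $\wh B_{ji}-B_{ji}=o_p(1)$.

We claim that $\mu_i(0)(\wh B_{ji}-B_{ji})=O_p(r_n)$. For $i=0$ this holds because every term of \eqref{eq:B} has $\ell\le K-1$. For $i\ge2$, every term has $k\le K-2$ and $\ell\le i+k$, so it contributes $O_p(\delta^{i+m-\ell})=O_p(\delta^{m-K+2})$.

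Thus \eqref{eq:eig} holds for $\wh B$ with $O_p(r_n)$ on the right. The argument following \eqref{eq:eig} gives $\wh\rho(0)-\rho(0)=O_p(r_n)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:ncme}}

\begin{proof}
We have $F_X(x)=\int\int_{-\infty}^{x-\tau u}f_{X^*}(r)w(u|r)\,dr\,du$. Expanding the inner integral in $\tau u$, as in Lemma~\ref{l:exp}(a), gives
\[
F_X=F_{X^*}-\sum_{k=2}^{p-1}\frac{(-D)^{k-1}(\mu_kf_{X^*})}{k!}+O(\tau^p),
\]
and the derivative of the remainder is also $O(\tau^p)$. By Lemma~\ref{l:deriv}, $\wt F-F_{X^*}$ and its derivative are uniformly $O(\tau^p)$ near the point of interest $\nu(\varkappa)=0$.

Strict monotonicity of $\nu$ gives $F_{X^*}(0)=s$, and $W(0)\ne0$ implies $f_{X^*}(0)>0$. For small $\tau$, the equation $\wt F=s$ therefore has exactly one solution in a fixed neighborhood of $0$, and this solution is $O(\tau^p)$. The $s$-quantile of $X$ tends to $0$, so the solution is $\wt Q(s)$. Using Lemma~\ref{l:deriv} once more,
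\[
\wt\rho(\wt Q(s))=\rho(\wt Q(s))+O(\tau^p)=\rho(0)+O(\tau^p).\qedhere
\]
\end{proof}

\section{Verification of Assumption \ref{a:lower}}\label{app:verify}

Fix $K\ge2$ and $p\ge K+1$. Let $X^*|Z=z\sim N(z,1)$, and let $Y$ equal $\arctan X^*$ plus an independent standard normal variable.

Take $\xi$ independent of all other variables, with the following density. Restrict the standard normal density to $[-R,R]$. Then add, on $[-1,1]$, the polynomial of degree at most $p-1$ that restores the normal moments of orders $0,\dots,p-1$. This polynomial tends to zero as $R\to\infty$. For large $R$, the result is therefore a density that is bounded away from zero on $[-1,1]$.

The model is smooth and satisfies Assumptions WCME and \ref{a:excl}--\ref{a:cum}. Condition \eqref{eq:rank} and Assumption~\ref{a:lower}(i)--(ii) hold at every $x$.

The functions in Assumption~\ref{a:lower}(iii) are analytic, so it suffices to check that they are linearly independent on $\mathbb R$. After removing a common factor, we may replace $f_z(r)$ by $e^{zr}$. The functions $r^je^{zr}$ are linearly independent. A nontrivial relation among the functions $e^{zr}$ and $e^{zr}\arctan r$ would extend $\arctan$ to a meromorphic function on $\mathbb C$. This is impossible, because its derivative $1/(1+r^2)$ has simple poles.

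\end{document}
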